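# On the Volume of Stabilizing Gains and the Failure Rate of Linearized Data-Driven Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** To first order, Gaussian corruption of the training data turns a data-driven state-feedback gain into a Gaussian matrix. We determine how fast the probability that this gain is stabilizing vanishes as the corruption grows. We consider any controllable discrete-time system with $n$ states and $m$ independent inputs, and a gain covariance comparable to $\sigma^2 I$. The probability is then of order $\sigma^{-\theta}$, up to a power of $\log\sigma$, where $\theta$ is an explicit combinatorial function of the controllability indices. One always has $\theta\ge n$, and $\theta=mn-m(m-1)/2$ for generic systems. The result follows from bounds, matching up to logarithms, on the volume of the stabilizing gains in a large ball. An example shows that logarithmic factors do occur.

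## 1. Introduction

Anguluri, Al Makdah, Katewa and Pasqualetti (2019) study data-driven controllers whose training data are randomly corrupted. They linearize the design algorithm, so that the computed gain is Gaussian, and they use the trace of the closed-loop matrix to show that heavy corruption destroys stability. When the gain has covariance of order $\sigma^2I$, their argument bounds the probability of stability by $O(1/\sigma)$. They point out that their rate does not involve the dimension of the system. We ask what the true rate is, and which features of the plant determine it.

The answer is given by the controllability indices $\kappa_1,\dots,\kappa_m$. Define

$$
\alpha=\max_{\ell\in\mathbb Z^m,\ \ell_j\ge\kappa_j}\alpha(\ell),\qquad
\alpha(\ell)=\big|\{(i,j): i<j,\ \ell_i\ne\ell_j\}\big|+\sum_{i,j=1}^m(\kappa_j-\ell_i-1)_+ . \tag{1}
$$

For every controllable discrete-time system with independent inputs, we prove that the stabilizing gains of norm at most $R$ have volume of order $R^\alpha$, up to a power of $\log R$. Hence a Gaussian gain with fixed mean and covariance comparable to $\sigma^2I$ is stabilizing with probability $\sigma^{-(mn-\alpha)+o(1)}$.

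To our knowledge, this order of growth was known only in the two extreme cases. For $m=1$, the stabilizing set is an affine image of the set of stable monic polynomials, whose finite volume was computed by Piccolo (1982) and Fam (1989). For $m=n$, the value $\alpha=n(n-1)/2$ follows from the eigenvalue density of real Gaussian matrices (Lehmann and Sommers, 1991; Edelman, 1997). The same exponent governs matrices with a given characteristic polynomial (Eskin, Mozes and Shah, 1996). For general multi-input systems, Bu, Mesbahi and Mesbahi (2019) show that the stabilizing set is contractible and unbounded. Li, Shakouri and Camlibel (2025) study the largest ball of stabilizing gains around a given gain, and Quan and Wang (2026) show that the largest controllability index governs optimal transients in continuous time. These last three works do not estimate volumes.

Our notation is as follows. We write $\rho(\cdot)$ for the spectral radius, $\mathrm{vol}$ for Lebesgue measure, $x_+=\max\{x,0\}$, and $[i]=\{1,\dots,i\}$. The norm of a vector polynomial is the Euclidean norm of its coefficients. For a function on the unit circle, $\mathsf M(f)=\exp\frac1{2\pi}\int_0^{2\pi}\log|f(e^{\mathrm it})|\,dt$. A monic polynomial $p$ with roots $\zeta$ has $\mathsf M(p)=\prod\max\{1,|\zeta|\}\ge1$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on the plant and on other fixed parameters, but not on $R$, $\sigma$, or the gain.

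## 2. Problem Setup

The plant is

$$x(t+1)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\quad B=[b_1\ \cdots\ b_m]\in\mathbb R^{n\times m},$$

and we write $A_K=A+BK$. A data-driven algorithm computes a gain $K$ from training data. In the first-order model of Anguluri et al. (2019), corrupting the data by independent variables $z_i\sim\mathcal N(0,\sigma_i^2)$, $i\in\mathrm{supp}(Z)$, produces the gain

$$\widetilde K=K+\sum_{i\in\mathrm{supp}(Z)}z_iJ_i, \tag{2}$$

where $J_i$ is the derivative of the algorithm with respect to the $i$-th datum. The covariance of $\widetilde K$ is $\Sigma=\sum_i\sigma_i^2\,\mathrm{vec}(J_i)\mathrm{vec}(J_i)^{\mathsf T}$. We work under two assumptions.

- **(A1)** The pair $(A,B)$ is controllable, and $B$ has rank $m$.
- **(A2)** For a fixed $c_0\ge1$, we have $c_0^{-1}\sigma^2I\preceq\Sigma\preceq c_0\sigma^2I$ and $\|K\|\le c_0\sigma$.

Assumption (A2) says that the corruption reaches every direction in the space of gains. Our goal is to estimate $\mathbb P[\rho(A+B\widetilde K)<1]$ as $\sigma\to\infty$. We do so through

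$$V(R)=\mathrm{vol}\{K:\ \rho(A_K)<1,\ \|K\|\le R\}.$$

Order the controllability indices as $\kappa_1\le\dots\le\kappa_m$. For $s\ge1$, let

$$r_s=|\{j:\kappa_j\ge s\}|,\qquad \nu_s=r_1+\dots+r_s,\qquad \phi(s)=n-\nu_s=\sum_j(\kappa_j-s)_+ .$$

Thus $\nu_s=\mathrm{rank}[B\ \cdots\ A^{s-1}B]$. We call $\ell_j$ in (1) the *level* of input $j$. If $n_s$ inputs have level $s$, then

$$\alpha(\ell)=\binom m2+\sum_{s\ge1}\Big[n_s\,\phi(s+1)-\binom{n_s}2\Big]. \tag{3}$$

## 3. Decay rates for perturbed state-feedback controllers

We first split the space of gains into families with a common spectrum. Lemmas 2 and 3 then prepare the upper bound on $V(R)$, and Lemmas 4 and 5 prepare the lower bound.

A feedback transformation acts on gains by an affine bijection that preserves the closed-loop spectrum. We may therefore use the form of Brunovský (1970): the vectors $A^lb_j$, $0\le l<\kappa_j$, are the standard basis, and $A^{\kappa_j}b_j=0$. Let $\Psi(\lambda)$ have columns $\sum_{l<\kappa_j}\lambda^{\kappa_j-1-l}A^lb_j$, and let $P=\mathrm{diag}(\lambda^{\kappa_j})-K\Psi$. Then

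$$(\lambda I-A_K)\Psi=BP,\qquad \det P=\det(\lambda I-A_K). \tag{4}$$

We identify gains with the space $\mathcal P$ of polynomial matrices whose $j$-th column $P_j$ is $\lambda^{\kappa_j}e_j$ plus terms of lower degree. The choice of norm does not affect our claims, so we define $V(R)$ using $\|P\|=\max_j\|P_j\|$. Throughout, $R$ is large.

The matrix $\mathcal C_s=[B\ A_KB\ \cdots\ A_K^{s-1}B]$ acts on the coefficients of vector polynomials of degree less than $s$. Its image is the coordinate subspace $\mathcal R_s=\mathrm{span}\{A^lb_j:l<s\}$, of dimension $\nu_s$. By (4) and a dimension count, its kernel has the basis $\{\lambda^lP_j: l\ge0,\ l+\kappa_j<s\}$. Let $D_s$ be the volume of the parallelepiped spanned by this basis, with $D_s=1$ if the basis is empty.

Let $\mathcal U$ be the group of polynomial matrices $Q$ such that $\deg(Q-I)_{ij}<\kappa_j-\kappa_i$ for all $i,j$. These matrices are upper unitriangular, and $\mathcal U$ has dimension

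$$q=\sum_{i<j}(\kappa_j-\kappa_i)=\sum_{s\ge1}r_{s+1}(m-r_{s+1}).$$

The action $P\mapsto PQ$ preserves $\mathcal P$ and the leading principal minors $p_1,\dots,p_m$ of $P$. The minor $p_i$ is monic of degree $d_i=\kappa_1+\dots+\kappa_i$.

Finally, let $\mathcal P^\circ\subseteq\mathcal P$ be defined by $\deg P_{ij}<\min\{\kappa_i,\kappa_j\}$ for $i\ne j$. This is the classical Popov normal form (Kailath, 1980).

**Lemma 1 (Volume along orbits).** *Let $\omega_R(P)=\mathrm{vol}\{Q\in\mathcal U:\|PQ\|\le R\}$.*

1. *The map $(P^\circ,Q)\mapsto P^\circ Q$ is a volume-preserving bijection $\mathcal P^\circ\times\mathcal U\to\mathcal P$ with polynomial inverse.*
2. *We have $D_s\ge1$, and $D_s$ is the product of the nonzero singular values of $\mathcal C_s$.*
3. *Both $D_s$ and $\omega_R$ are constant on orbits, and $\omega_R\lesssim R^q/\prod_jD_{\kappa_j}$. The reverse inequality holds if each equation $\mathcal C_{\kappa_j}f=A_K^{\kappa_j}b_j$ has a solution with $1+\|f\|\le R/2$.*

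**Proof.** Fix $P^\circ_1,\dots,P^\circ_{j-1}$, and consider $P_j=P_j^\circ+\sum_{i<j}Q_{ij}P_i^\circ$. The free coefficients of $P_j^\circ$ multiply the monomials $\lambda^le_i$ with $l<\min\{\kappa_i,\kappa_j\}$. The coefficients of the $Q_{ij}$ multiply vectors with leading terms $\lambda^le_i$, $\kappa_i\le l<\kappa_j$. Ordered by degree, this change of variables is unitriangular. Proceeding column by column proves the first claim.

Next, list first the monomials $\lambda^le_j$ with $l<\kappa_j$. Since $A_K^lb_j-A^lb_j\in\mathcal R_l$, the corresponding columns of $\mathcal C_s$ form a unitriangular basis $C$ of $\mathcal R_s$. Write $\mathcal C_s=C[I\ \ Y]$. The kernel basis then has matrix $\begin{bmatrix}-Y\\ I\end{bmatrix}C'$ with $C'$ unitriangular. Both quantities in the second claim therefore equal $\det(I+Y^{\mathsf T}Y)^{1/2}$.

Replacing $P$ by $PQ$ changes the kernel basis unitriangularly, so it preserves $\ker\mathcal C_s$ and $D_s$. As the $j$-th column of $Q$ varies, the $j$-th column of $PQ$ sweeps out

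$$P_j+\ker\mathcal C_{\kappa_j}=\{\lambda^{\kappa_j}e_j-f:\ \mathcal C_{\kappa_j}f=A_K^{\kappa_j}b_j\}$$

with Jacobian $D_{\kappa_j}$. These affine spaces depend only on the orbit, and their dimensions sum to $q$. Intersecting each with the ball of radius $R$ proves the third claim. ∎

By Lemma 1, $V(R)$ is the integral of $\omega_R$ over the stable normal forms. There is a trade-off between the volume of a set of normal forms and the size of $\omega_R$ on it. To measure this trade-off, let $P_S$ consist of the columns of $P$ indexed by $S\subseteq[m]$, and put

$$H_S=\mathsf M\big(\det(P_S^*P_S)\big)^{1/2},\qquad H_\emptyset=1 .$$

The Cauchy–Binet formula gives $H_{[i]}\ge\mathsf M(p_i)\ge1$.

**Lemma 2 (Trade-off inequality).** *If $P$ is stabilizing and $\|P\|\le R$, then $H_{[i]}\le R^i$ for all $i$, and*

$$\omega_R(P)\prod_{i<m}H_{[i]}\lesssim R^\alpha .$$

**Proof.** The ratio $h_j=H_{[j]}/H_{[j-1]}$ is the geometric mean, over $|\lambda|=1$, of the distance from $P_j(\lambda)$ to the span of the preceding columns. Jensen's inequality and Parseval's identity give $h_j\le R$. Removing columns can only increase these distances, so $H_S\ge\prod_{j\in S}h_j$. Write $h_j=R^{1-t_j}$. Stability gives $H_{[m]}=\mathsf M(\det P)=1$, and hence

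$$t_j\ge0,\qquad t_1+\dots+t_i\le i,\qquad t_1+\dots+t_m=m. \tag{5}$$

*(Growth of $D_s$)* Fix $s\ge1$. Let $I_s=\{j:\kappa_j\le s\}$ and $S\subseteq I_s$, and put $k=\sum_{j\in I_s\setminus S}(s-\kappa_j)$. We claim that

$$D_{s+1}/D_s\gtrsim H_S\,R^{-k}. \tag{6}$$

Project the vectors $\lambda^{s-\kappa_j}P_j$, $j\in I_s$, onto the orthogonal complement of $\ker\mathcal C_s$, and let $\Gamma$ be the Gram matrix of the projections. Then $\det\Gamma=(D_{s+1}/D_s)^2$. The projection does not change the leading terms $\lambda^se_j$, so $\Gamma\succeq I$. Its Schur complements are also $\succeq I$, so $\det\Gamma\ge\det\Gamma_{SS}$.

Let $\Gamma'$ be the analogous Gram matrix for $j\in S$, obtained by projecting away only the vectors $\lambda^lP_i$ with $i\in S$ and $l+\kappa_i<s$. Then $I\preceq\Gamma_{SS}\preceq\Gamma'\preceq mR^2I$, and $\Gamma'-\Gamma_{SS}$ has rank at most $k$. Therefore $\det\Gamma'\le(mR^2)^k\det\Gamma_{SS}$.

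The vectors defining $\Gamma'$ are the columns of $P_ST$, where row $i$ of the polynomial matrix $T$ is $\lambda^{s-\kappa_i}e_i^{\mathsf T}$ plus terms of lower degree. In particular, $\det T$ is monic. The matrix $\Gamma'$ is the mean of $T^*P_S^*P_ST$ over the unit circle. As in the matrix Szegő inequality (Wiener and Masani, 1957), concavity of $\log\det$ gives

$$\det\Gamma'\ge H_S^2\,\mathsf M(\det T)^2\ge H_S^2 .$$

This proves (6).

*(Optimization)* For $\kappa_j\le l<\kappa_j+m$, let $y_{jl}=\min\{1,(t_j+\kappa_j-l)_+\}$, and let $y_{jl}=0$ otherwise. Then $\sum_ly_{jl}=t_j$, and $\sum_{l\le s}y_{jl}=\min\{t_j,s-\kappa_j+1\}$ for $j\in I_s$. Apply (6) with $S=\{j\in I_s:t_j\le s-\kappa_j+1\}$. Since $|I_s|=m-r_{s+1}$, we obtain

$$D_{s+1}/D_s\gtrsim R^{\,m-r_{s+1}-\sum_j\sum_{l\le s}y_{jl}} .$$

We also have $\prod_jD_{\kappa_j}=\prod_{s\ge1}(D_{s+1}/D_s)^{r_{s+1}}$, $\sum_{s\ge l}r_{s+1}=\phi(l)$, and $\prod_{i<m}H_{[i]}=\prod_jh_j^{m-j}$. By Lemma 1, the product in the statement is thus $\lesssim R^{e(y)}$, where

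$$e(y)=\binom m2+\sum_{j,l}y_{jl}\,[\phi(l)-(m-j)] .$$

By (5), $y$ lies in the polytope given by $0\le y_{jl}\le1$ and $\sum_{j\le i}\sum_ly_{jl}\le i$, with equality for $i=m$. The latter constraints form an interval matrix, which is totally unimodular. So the maximum of $e$ over the polytope is attained at a $0/1$ vector $y$.

For such a vector, let $n_s=\sum_jy_{js}$. If $y_{js}=1$, then $\kappa_j\le s$, that is, $j\le m-r_{s+1}$. Consequently,

$$\sum_jy_{js}(m-j)\ge n_sr_{s+1}+\binom{n_s}2,\qquad n_1+\dots+n_s\le|I_s| .$$

Let $\ell_1\le\dots\le\ell_m$ list each $s$ exactly $n_s$ times. The second inequality gives $\ell_j\ge\kappa_j$. The first, together with (3) and $\phi(s)-r_{s+1}=\phi(s+1)$, gives $e(y)\le\alpha(\ell)\le\alpha$. ∎

We next show that $\prod_{i<m}H_{[i]}$ controls the volume of the normal forms. The coordinates in the proof are of Gelfand–Zeitlin type, as in Gerasimov et al. (2005) and Kostant and Wallach (2006). Using discriminants and resultants, define the $\mathcal U$-invariant polynomial

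$$\Pi(P)=\prod_{i<m}\mathrm{disc}(p_i)\,\mathrm{Res}(p_i,p_{i+1}).$$

**Lemma 3 (Volume of normal forms).** *The polynomial $\Pi$ is not identically zero. Fix $c>0$, and let $1\le\bar H_i\le R^c$. The stabilizing $P\in\mathcal P^\circ$ with $\|P\|\le R^c$, $|\Pi(P)|\ge R^{-c}$, and $\mathsf M(p_i)\le\bar H_i$ for $i<m$ form a set of volume*

$$\lesssim\prod_{i<m}\bar H_i\,(\log R)^{2d_i-1}.$$

**Proof.** Fix the leading $i\times i$ block $G$ of $P$, and assume that $p_i=\det G$ has simple roots. Write the next leading block as $\begin{bmatrix}G&v\\ w&f\end{bmatrix}$. The $j$-th entries of $v$ and $w$ have degree less than $\kappa_j$, and $f$ is monic of degree $\kappa_{i+1}$.

Apply (4) with the indices $\kappa_1,\dots,\kappa_i$. This gives $(\lambda I-A')\Psi'=B'G$, where $A'$ has characteristic polynomial $p_i$. Write $w=\gamma^{\mathsf T}\Psi'$ and $v=\sum_lv_l\lambda^l$, and put $\beta=\sum_l(A')^lB'v_l$. The map $v\mapsto\beta$ is unitriangular, as in Lemma 1. The strictly proper part of $wG^{-1}v$ is $\gamma^{\mathsf T}(\lambda I-A')^{-1}\beta$, and its polynomial part has degree less than $\kappa_{i+1}$. Subtracting the polynomial part from $f$ gives a monic $\tilde f$, and $(v,w,f)\mapsto(\beta,\gamma,\tilde f)$ is a volume-preserving bijection.

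Choose unit eigenvectors $x_\zeta$ of $A'$, conjugate for conjugate roots $\zeta$ of $p_i$. Write $\beta=\sum_\zeta\beta_\zeta x_\zeta$, $\gamma_\zeta=\gamma^{\mathsf T}x_\zeta$, and $\xi_\zeta=\beta_\zeta\gamma_\zeta$. The Schur complement formula gives

$$p_{i+1}=p_i\Big(\tilde f-\sum_\zeta\frac{\xi_\zeta}{\lambda-\zeta}\Big),\qquad \xi_\zeta=-\frac{p_{i+1}(\zeta)}{p_i'(\zeta)} . \tag{7}$$

Every monic polynomial of degree $d_{i+1}$ arises in this way. By induction on $i$, we get $\Pi\not\equiv0$.

On the set in the statement, every factor of $\Pi$ has modulus at most $R^{O(1)}$, and hence also at least $R^{-O(1)}$. The same two bounds follow for $p_i'(\zeta)$, $p_{i+1}(\zeta)$ and $\xi_\zeta$. Moreover, $|\gamma_\zeta|\le R^{O(1)}$ and $\beta_\zeta x_\zeta=\mathrm{adj}(\zeta I-A')\beta/p_i'(\zeta)$. Therefore

$$R^{-O(1)}\le|\beta_\zeta|\le R^{O(1)} .$$

The coordinates $\beta_\zeta$ and $\gamma_\zeta$ are dual. So, up to a power of two, $d\beta\,d\gamma$ is the product of the measures $d\beta_\zeta\,d\gamma_\zeta$, taken on $\mathbb R^2$ for each real root and on $\mathbb C^2$ for each conjugate pair. These measures equal $d\xi_\zeta\,d\beta_\zeta/|\beta_\zeta|$ and $d\xi_\zeta\,d\beta_\zeta/|\beta_\zeta|^2$, respectively. Each integral over $\beta_\zeta$ is thus $O(\log R)$.

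The affine map $(\tilde f,\xi)\mapsto p_{i+1}$ in (7) has a Vandermonde Jacobian, of order $|\mathrm{disc}\,p_i|^{1/2}$. Hence, for fixed $G$, Lebesgue measure on the admissible borders $(v,w,f)$ pushes forward to at most a constant times

$$(\log R)^{d_i}\,|\mathrm{disc}\,p_i|^{-1/2}\,dp_{i+1}.$$

Apply this for $i=m-1,\dots,1$. The stable polynomials $p_m$ form a bounded set, so the volume in the statement is

$$\lesssim\prod_{i<m}(\log R)^{d_i}\int_{\mathsf M(p_i)\le\bar H_i}|\mathrm{disc}\,p_i|^{-1/2}\,dp_i .$$

Up to constants, the measure in the last integral is Lebesgue measure on the roots. Use the variable $x=|\zeta|$ for a real root and $x=|\zeta|^2$ for a conjugate pair. The integral becomes a finite sum of constant multiples of $\mathrm{vol}\{x\ge0:\prod_k\max\{1,x_k\}\le\bar H_i\}$, in at most $d_i$ variables. Each such volume is $\lesssim\bar H_i(1+\log\bar H_i)^{d_i-1}$. ∎

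The lower bound comes from dilating gains near a particular deadbeat gain. The achievable Jordan forms are described by Rosenbrock's structure theorem (see Kailath, 1980). We also need to control the position of $B$, so we construct the gain explicitly.

From now on, $\ell$ is a maximizer in (1) with the smallest sum $\sum_j\ell_j$, and

$$n_s=|\{j:\ell_j=s\}|,\qquad r_s'=r_{s+1}+n_s,\qquad \nu_s'=r_1'+\dots+r_s' .$$

**Lemma 4 (An extremal deadbeat gain).** *There is a gain $K_0$ such that $N=A+BK_0$ is nilpotent and, for every $s\ge1$, has exactly $r_s'$ Jordan blocks of size at least $s$ and satisfies $\mathrm{rank}(N^{s-1}B)\ge\sum_{l\ge s}n_l$.*

**Proof.** Call input $j$ *raised* if $\ell_j>\kappa_j$. Lowering a raised input from level $s$ to level $s-1$ changes $\alpha(\ell)$ by at least $n_s-1-n_{s-1}$. By the choice of $\ell$ the change is negative, so $n_s\le n_{s-1}$. We can thus match the raised inputs at each level injectively to inputs one level lower. This partitions the inputs into chains $j_1,\dots,j_k$, in which $\ell_{j_{i+1}}=\ell_{j_i}-1$ and $j_k$ is the only input that is not raised.

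Let $\hat N$ be nilpotent with one Jordan block for each input $j$, generated by a vector $f_j$. For a raised input, the block has size $\kappa_j-1$, with $f_j=0$ if this size is zero. For the last input $j_k$ of a chain, it has size $\ell_{j_1}=\kappa_{j_k}+k-1$. The sizes sum to $n$. A chain contains each level $\kappa_{j_k},\dots,\ell_{j_1}$ once, so exactly $r_{s+1}+n_s$ blocks have size at least $s$.

Define the columns of $\hat B$ along each chain by

$$\hat b_{j_1}=f_{j_k},\qquad \hat b_{j_{i+1}}=\hat N\hat b_{j_i}+f_{j_i} .$$

The pair $(\hat N,\hat B)$ is controllable, since it generates every $f_j$. For $i<k$, we have $\hat N^{\kappa_{j_i}}\hat b_{j_i}=\hat N^{\kappa_{j_i}-1}\hat b_{j_{i+1}}$. Induction on $i$ gives $\hat N^{\ell_{j_i}}\hat b_{j_i}=0$, and in particular $\hat N^{\kappa_{j_k}}\hat b_{j_k}=0$.

These relations show that the $s$-th rank increment of the controllability matrix of $(\hat N,\hat B)$ is at most $r_s$. The increments sum to $n$, so equality holds for all $s$. By Brunovský's theorem, there is a gain $K_0$ such that $(A+BK_0,B)$ and $(\hat N,\hat B)$ differ only by changes of state and input coordinates.

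Finally, project $\hat N^{s-1}\hat b_{j_i}$ onto the sum of the blocks belonging to the last inputs of the chains. The result is $\hat N^{s+i-2}f_{j_k}$, which is nonzero exactly when $s\le\ell_{j_i}$. The nonzero projections are distinct Jordan basis vectors, which proves the rank bound. ∎

Let $W_s$ be spanned by the $s$-th vectors of the Jordan chains of $N$, counted from the generators. Then $\mathbb R^n=\bigoplus_sW_s$, $NW_s=W_{s+1}$, and $\dim W_s=r_s'$. Block structure refers to this decomposition, in which $N$ is strictly block lower triangular.

**Lemma 5 (Gains near the deadbeat gain).** *Fix $\eta>0$. There is a set $\Omega_R$ of gains within distance one of $K_0$, with*

$$\mathrm{vol}\,\Omega_R\gtrsim R^{-(n^2+\sum_sr_s'^2)/2},$$

*such that each $K\in\Omega_R$ satisfies*

$$A_K=T(N+L+E/R)T^{-1},\qquad \|T-I\|,\ \|L\|,\ \|E\|\le\eta, \tag{8}$$

*with $L$ strictly block lower triangular and $E$ block diagonal.*

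**Proof.** For $Y$ strictly block upper triangular and $E'$ block diagonal, consider the map

$$(Y,L,E')\mapsto(I+Y)(N+L+E')(I+Y)^{-1}.$$

We compute its Jacobian as for the Schur decomposition (Edelman, 1997). Conjugation by $I+Y$ and the substitution $Y'=(I+Y)^{-1}dY$ both have determinant one. What remains is the determinant of the map sending $Y'$ to the strictly block upper part of the commutator $[Y',N+L+E']$. Ordered by distance from the diagonal, this map is block triangular, with diagonal pieces $Y'_{sl}\mapsto Y'_{sl}E'_l-E'_sY'_{sl}$. The Jacobian is therefore a nonzero homogeneous polynomial in $E'$ alone, of degree $\sum_{s<l}r_s'r_l'$.

A matrix with simple spectrum has at most $n!$ preimages, because $Y$ is determined by an invariant flag. So, for fixed $\eta'>0$, the image $\mathcal Y$ of $\{\|Y\|,\|L\|,\|RE'\|<\eta'\}$ has volume

$$\gtrsim R^{-\sum_sr_s'^2-\sum_{s<l}r_s'r_l'}=R^{-(n^2+\sum_sr_s'^2)/2}.$$

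The map $(T,K)\mapsto T^{-1}A_KT$ is a submersion at $(I,K_0)$. Indeed, if $\mathrm{tr}(\Xi\,\cdot)$ vanishes on the image of its differential, then $\Xi N=N\Xi$ and $\Xi B=0$, and controllability gives $\Xi=0$. In local coordinates, the map is thus a projection.

Fix a small ball around $(I,K_0)$, and then take $\eta'$ small. The preimage of $\mathcal Y$ in this ball has volume $\gtrsim\mathrm{vol}\,\mathcal Y$. By Fubini's theorem, so does its projection $\Omega_R$ to the space of gains, which is semialgebraic and hence measurable. Absorbing $I+Y$ into $T$ gives (8). ∎

We can now prove the main estimate.

**Theorem 6 (Volume of the stabilizing gains).** *Under (A1), with $\alpha$ as in (1) and for all sufficiently large $R$,*

$$R^\alpha\ \lesssim\ V(R)\ \lesssim\ R^\alpha(\log R)^{(m-1)n}.$$

**Proof.** For $m=1$, the stabilizing set is bounded, open and nonempty by (4), and $\alpha=0$. Let $m\ge2$.

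*(Upper bound)* We use the inequality of Brudnyi and Ganzburg (1973): for a nonzero polynomial $\Pi$ of degree at most $d$, with $d\ge1$, and a convex body $\mathcal B\subset\mathbb R^k$,

$$\mathrm{vol}\{x\in\mathcal B:|\Pi(x)|\le\varepsilon\}\le4k\Big(\frac{\varepsilon}{\sup_{\mathcal B}|\Pi|}\Big)^{1/d}\mathrm{vol}\,\mathcal B .$$

For a large fixed $c$, the set $\{\|P\|\le R,\ |\Pi(P)|<R^{-c}\}$ therefore has volume at most one, and we discard it. By Lemma 1, we may enlarge $c$ so that $c>m$ and $\|P\|\le R$ implies $\|P^\circ\|\le R^c$.

Since $1\le H_{[i]}\le R^i$, the remaining stabilizing gains fall into $O((\log R)^{m-1})$ classes of the form $\bar H_i/2<H_{[i]}\le\bar H_i$, $i<m$, where each $\bar H_i$ is a power of two. On one class, Lemma 2 gives $\omega_R\lesssim R^\alpha/\prod_{i<m}\bar H_i$. Lemma 3 bounds the volume of the normal forms of that class. Multiplying the two bounds and summing over the classes gives

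$$V(R)\lesssim R^\alpha(\log R)^{2(d_1+\dots+d_{m-1})}.$$

The upper bound follows because $d_i\le in/m$.

*(Lower bound)* Take $\Omega_R$ from Lemma 5, with $\eta<1$ small. We apply the usual dilation of Brunovský gains, which also appears in Bu et al. (2019). Define $\Theta$ by $\Theta A^lb_j=R^lA^lb_j$, and put $K'=RK\Theta$ for $K\in\Omega_R$. Then

$$A_{K'}=R\,\Theta^{-1}A_K\Theta,\qquad P'(\lambda)=P(\lambda/R)\,\mathrm{diag}(R^{\kappa_j}).$$

By (8), $A_{K'}$ has the same spectrum as $E$, so $K'$ is stabilizing. We estimate the volume of the normal forms of these gains, and then the volume along their orbits.

The set $\Omega_R$ lies in a fixed ball and $D_s\ge1$. By Lemma 1, its normal forms have volume $\gtrsim\mathrm{vol}\,\Omega_R$. The dilation maps orbits to orbits and preserves $\mathcal P^\circ$. Its Jacobian on $\mathcal P^\circ$ is $R$ raised to the power

$$\sum_{i,j}\ \sum_{0\le l<\min\{\kappa_i,\kappa_j\}}(\kappa_j-l)=\frac12\sum_{i,j}\big(\kappa_i\kappa_j+\min\{\kappa_i,\kappa_j\}\big)=\frac12\Big(n^2+\sum_sr_s^2\Big).$$

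Hence the normal forms of the gains $K'$ have volume $\gtrsim R^{\alpha_1}$, where

$$\alpha_1=\frac12\sum_s(r_s^2-r_s'^2)=\binom m2-\sum_s\Big[\binom{n_s}2+n_sr_{s+1}\Big]. \tag{9}$$

We turn to the orbits. Let $\Phi=R(N+L)+E$ and $\tilde B=T^{-1}B$. For $1\le s\le\kappa_m$, let $\Lambda_s$ act on $W_k$ as multiplication by $R^{\min\{k,s\}-1}$. The matrix $\mathcal C_s'$ associated with $K'$ satisfies

$$\Theta\,\mathcal C_s'=T\Lambda_sG_s,\qquad G_s=\Lambda_s^{-1}[\tilde B\ \ \Phi\tilde B\ \cdots\ \Phi^{s-1}\tilde B]. \tag{10}$$

Each factor $N+L$ raises the block index, so the $W_k$-component of $\Phi^l\tilde B$ has degree at most $\min\{l,k-1\}$ in $R$. Thus $G_s$ is a polynomial in $(1/R,L,E,\tilde B)$.

Evaluate this polynomial at $(0,0,0,B)$. For $0\le l\le s-2$, its $l$-th block column is the $W_{l+1}$-component of $N^lB$, which spans $W_{l+1}$ by controllability. Its last block column is $N^{s-1}B$, whose image lies in $\bigoplus_{k\ge s}W_k$. By Lemma 4, the rank at this point is at least

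$$\nu_{s-1}'+\sum_{l\ge s}n_l=\nu_s .$$

For the actual gains $K'$, the rank of $G_s$ is exactly $\nu_s$, by (10). So, for $\eta$ small and $R$ large, all nonzero singular values of $G_s$ are $\asymp1$.

For $s=\kappa_j$, the solvable equation $\mathcal C_s'f=A_{K'}^sb_j$ is equivalent to $G_sf=\Lambda_s^{-1}\Phi^s\tilde Be_j$. The right-hand side is $O(R)$, so there is a solution with $\|f\|=O(R)$. Writing $D_s'$ for the value of $D_s$ at $K'$, Lemma 1 gives, for a constant $C$,

$$\omega_{CR}(P')\gtrsim R^q\Big/\prod_jD_{\kappa_j}' . \tag{11}$$

To bound $D_s'$, we compare the products of the nonzero singular values on the two sides of (10). On the left, the product is

$$D_s'\det(\Theta|_{\mathcal R_s})=D_s'\,R^{\sum_{l=1}^{s-1}(\nu_s-\nu_l)} .$$

For the right side, controllability gives $\mathcal R_s+\mathrm{im}\,N^s=\mathbb R^n$. The Jordan coordinates belonging to $W_1,\dots,W_s$ are therefore independent on $\mathcal R_s$. Complete them to $\nu_s$ Jordan coordinates that are independent on $\mathcal R_s$. For small $\eta$, these remain uniformly independent on $T^{-1}\mathcal R_s=\mathrm{im}(\Lambda_sG_s)$.

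For $1\le l<s$, exactly $\nu_s-\nu_l'$ of the chosen coordinates have weight at least $R^l$ in $\Lambda_s$. Hadamard's inequality for the corresponding rows of $\Lambda_sG_s$ shows that the product on the right is $\lesssim R^{\sum_{l=1}^{s-1}(\nu_s-\nu_l')}$. Consequently,

$$D_s'\lesssim R^{\sum_{l=1}^{s-1}(\nu_l-\nu_l')},\qquad\text{where}\quad \nu_l-\nu_l'=m-r_{l+1}-(n_1+\dots+n_l).$$

Substituting in (11) gives $\omega_{CR}(P')\gtrsim R^{\alpha_2}$, with

$$\alpha_2=q-\sum_{l\ge1}r_{l+1}(\nu_l-\nu_l')=\sum_{l\ge1}r_{l+1}(n_1+\dots+n_l)=\sum_sn_s\phi(s).$$

By (3) and (9), $\alpha_1+\alpha_2=\alpha(\ell)=\alpha$. Hence $V(CR)\gtrsim R^\alpha$. ∎

The volume estimate answers the question posed in the introduction.

**Theorem 7 (Decay of the probability of stability).** *Under (A1) and (A2), let $\theta=mn-\alpha$. For all sufficiently large $\sigma$, the gain (2) satisfies*

$$\sigma^{-\theta}\ \lesssim\ \mathbb P[\rho(A+B\widetilde K)<1]\ \lesssim\ \sigma^{-\theta}(\log\sigma)^{(m-1)n}.$$

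*Moreover:*

1. *$n+\binom m2\le\theta\le mn-\binom m2$.*
2. *$\theta=mn-\binom m2$ if and only if $\kappa_m-\kappa_1\le1$.*
3. *If the indices are distinct, then $\theta=\sum_{i,j}\min\{\kappa_i,\kappa_j\}$.*

**Proof.** By (A2), the density of $\widetilde K$ is $\gtrsim\sigma^{-mn}$ on the ball of radius $\sigma$. At any point $K'$, it is $\lesssim\sigma^{-mn}e^{-c\|K'\|^2/\sigma^2}$ for some fixed $c>0$. Summing over dyadic shells gives

$$\sigma^{-mn}V(\sigma)\lesssim\mathbb P[\rho(A+B\widetilde K)<1]\lesssim\sigma^{-mn}\sum_{k\ge0}e^{-c4^{k-1}}V(2^k\sigma), \tag{12}$$

and Theorem 6 yields the probability bounds.

Choosing distinct levels in (1) gives $\alpha\ge\binom m2$. If $\kappa_m-\kappa_1\le1$, the sum in (1) vanishes for every admissible $\ell$, so equality holds. Otherwise, distinct levels with $\ell_1=\kappa_1$ give strict inequality.

Maximizing the two terms of (1) separately gives $\alpha\le\sum_{i<j}\max\{1,\kappa_j-\kappa_i\}$. Equality holds at $\ell=\kappa$ when the indices are distinct. The remaining claims follow from $mn=n+\sum_{i<j}(\kappa_i+\kappa_j)$. ∎

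Under (A1) and (A2), the rate $1/\sigma$ obtained from the trace is thus sharp only for scalar plants. The true exponent is at least the state dimension. It does not depend on the design algorithm, the nominal stability margin, or the open-loop eigenvalues once the indices are given. If the eigenvalues of $\Sigma/|\mathrm{supp}(Z)|$ stay bounded above and away from zero, and $K$ stays bounded, then the probability of stability decays as $|\mathrm{supp}(Z)|^{-\theta/2}$, up to logarithms.

The condition $\kappa_m-\kappa_1\le1$ holds for generic pairs $(A,B)$. Generic plants are therefore the least likely to remain stable under large corruption. Plants with unbalanced indices remain stable with a polynomially larger probability.

**Remark 8 (Scope of the linear model).** For a nonlinear design algorithm, (2) need not be accurate at large $\sigma$, and Theorem 7 concerns the model only. There is, however, a natural case in which the model is exact. The design of De Persis and Tesi (2020, Theorem 3) has the form $K=U_0G$, where $U_0$ contains the recorded inputs and $G$ has rank $n$ and can be selected from the state data alone. With such a selection, adding independent $\mathcal N(0,\sigma^2)$ errors to $U_0$ gives exactly (2), with $\Sigma=\sigma^2(G^{\mathsf T}G)\otimes I_m\succ0$. □

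**Remark 9 (Role of nondegeneracy).** The lower bound on $\Sigma$ in (A2) cannot be dropped. Suppose that $K$ is a fixed stabilizing gain and that a single datum is corrupted, with variance $\sigma^2$. All sufficiently small errors preserve stability, so the probability of stability is $\gtrsim1/\sigma$. □

## 4. Illustrative examples

For $n=7$ and $m=4$, there are three possible lists of controllability indices. Evaluating (1) gives the following exponents.

| Indices $\kappa$ | A maximizer $\ell$ | $\alpha$ | $\theta$ |
|---|---|---|---|
| $(1,2,2,2)$ | $(1,2,3,4)$ | 6 | 22 |
| $(1,1,2,3)$ | $(1,1,2,3)$ | 7 | 21 |
| $(1,1,1,4)$ | $(1,1,2,4)$ | 10 | 18 |

In the last row, both $\ell=\kappa$ and the best choice of distinct levels give only $9$. The maximum requires a compromise between the two terms of (1).

The vehicle model used by Anguluri et al. (2019) consists of two double integrators, so $\kappa=(2,2)$ and $\theta=7$. Here we can also determine the logarithmic factor.

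**Proposition 10 (Exact order for the vehicle model).** *Under (A1), if $\kappa=(2,2)$, then $V(R)\asymp R(\log R)^2$ for large $R$. If (A2) also holds, then, for large $\sigma$,*

$$\mathbb P[\rho(A+B\widetilde K)<1]\asymp\sigma^{-7}(\log\sigma)^2 .$$

**Proof.** Write $P=\lambda^2I+\lambda X+Y$. Stability implies that $\det P$ has bounded coefficients. Conversely, bounded coefficients imply stability after a fixed dilation of $\lambda$. It thus suffices to estimate the volume on which $X,Y=O(R)$ and $\det P$ has coefficients $O(1)$.

On this set $\mathrm{tr}X=O(1)$. The shift $\lambda\mapsto\lambda-\mathrm{tr}X/2$ is a change of variables with constant Jacobian, and it reduces the problem to $\mathrm{tr}X=0$. After an orthogonal conjugation,

$$X=\begin{bmatrix}0&a\\ b&0\end{bmatrix},\quad |b|\le a,\qquad Y=\begin{bmatrix}y_1&y\\ y_3&y_4\end{bmatrix},$$

and the measure on $X$ becomes a constant times $(a+b)\,da\,db$.

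Put $c_1=ay_3+by$, $c_2=y_1+y_4-ab$, and $\xi=(y_1-y_4)/2$. Then $dY=a^{-1}dc_1\,dc_2\,d\xi\,dy$, and

$$\det P=\lambda^4+c_2\lambda^2-c_1\lambda+g(y)-\xi^2,\qquad g(y)=\frac{(ab+c_2)^2}4+\frac{y(by-c_1)}a .$$

Hence $c_1,c_2=O(1)$. The admissible values of $\xi$ have total length $\lesssim(1+|g|)^{-1/2}$, and this length is $\asymp g^{-1/2}$ when $g$ is large and positive.

*(Upper bound)* For large $|ab|$, completing the square gives $g=g_0+(b/a)(y-y_0)^2$, with $g_0\asymp(ab)^2$ and $y_0=c_1/(2b)=O(R)$. Since $\sup_{\mu\in\mathbb R}\int_0^1|1+\mu x^2|^{-1/2}dx<\infty$, we get

$$\int_{|y|\lesssim R}(1+|g|)^{-1/2}\,dy\lesssim\frac R{1+|ab|} .$$

This bound is trivial when $|ab|$ is bounded. Integrating it over $|b|\le a\lesssim R$ gives $O(R(\log R)^2)$.

*(Lower bound)* Restrict to $R^{3/4}\le a\le R$, $R^{1/2}\le ab\le R$, $|y|\le R$, and $|c_1|,|c_2|\le1$. In this region $g\asymp(ab)^2$, and all entries of $Y$ are $O(R)$ for admissible $\xi$. Its volume is $\gtrsim R\iint(ab)^{-1}da\,db\asymp R(\log R)^2$.

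The probability estimate follows from (12). ∎

## 5. Conclusion

For controllable discrete-time systems with independent inputs, we found the growth exponent of the volume of the stabilizing state-feedback gains. It gives the exact polynomial rate at which a linearized data-driven controller loses stability under large, nondegenerate Gaussian corruption, and this rate depends only on the controllability indices. Our general bounds differ by a power of a logarithm, which we determined for the indices $(2,2)$. Finding that power for all indices remains open, as does the case of a singular gain covariance.

## References

- R. Anguluri, A. A. Al Makdah, V. Katewa, and F. Pasqualetti. On the robustness of data-driven controllers for linear systems. arXiv:1912.10231, 2019.
- Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izvestiya*, 7, 1973.
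- P. Brunovský. A classification of linear controllable systems. *Kybernetika*, 6, 1970.
- J. Bu, A. Mesbahi, and M. Mesbahi. On topological and metrical properties of stabilizing feedback gains: the MIMO case. arXiv:1904.02737, 2019.
- C. De Persis and P. Tesi. Formulas for data-driven control: stabilization, optimality, and robustness. *IEEE Trans. Automatic Control*, 65, 2020.
- A. Edelman. The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. *J. Multivariate Analysis*, 60, 1997.
- A. Eskin, S. Mozes, and N. Shah. Unipotent flows and counting lattice points on homogeneous varieties. *Annals of Mathematics*, 143, 1996.
- A. T. Fam. The volume of the coefficient space stability domain of monic polynomials. *IEEE Int. Symposium on Circuits and Systems*, 1989.
- A. Gerasimov, S. Kharchev, D. Lebedev, and S. Oblezin. On a class of representations of the Yangian and moduli space of monopoles. *Comm. Math. Physics*, 260, 2005.
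- T. Kailath. *Linear Systems*. Prentice-Hall, 1980.
- B. Kostant and N. Wallach. Gelfand–Zeitlin theory from the perspective of classical mechanics I. In *Studies in Lie Theory*, Birkhäuser, 2006.
- N. Lehmann and H.-J. Sommers. Eigenvalue statistics of random real matrices. *Physical Review Letters*, 67, 1991.
- Y. Li, A. Shakouri, and M. K. Camlibel. Fragility analysis of data-driven feedback gains. arXiv:2510.00717, 2025.
- D. Piccolo. The size of the stationarity and invertibility region of an autoregressive-moving average process. *J. Time Series Analysis*, 3, 1982.
- C. Quan and G. Wang. Endpoint asymptotics of optimal stabilization prefactors. arXiv:2609.05863, 2026.
- N. Wiener and P. Masani. The prediction theory of multivariate stochastic processes I. *Acta Mathematica*, 98, 1957.
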